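# THE COST OF SKIP CONNECTIONS: SIMULATING NEURAL-LP BY DRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NEURAL-LP and DRUM both learn rules of varying length over knowledge graphs. The former uses skip connections, while the latter pads rules with an identity predicate and sums several sub-models, whose number is its rank. Wang et al. (2024) gave a faithful rule extraction algorithm for DRUM and left open whether DRUM can simulate NEURAL-LP. We show that it can, and that the worst-case rank needed for $m$ skip connections is exactly $2^m$. The lower bound holds with two predicates, for simulating models of any depth and threshold. Our main technical result is that rank $2^m$ remains necessary when DRUM may use arbitrary real weights, for NEURAL-LP models with $O(m^2)$ layers and predicates. The proof maps each sub-model into an exterior algebra, where its complexity no longer depends on its depth. The method also gives an exponential lower bound for almost all NEURAL-LP weights, provided that there are at least as many predicates as layers and the threshold is sufficiently large.

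## 1 INTRODUCTION

Differentiable rule learners complete a knowledge graph by counting the matches of weighted rules and comparing the total with a threshold. Their predictions can be explained by a *faithful* program, which derives the same facts as the model on every dataset. Tena Cucala et al. (2022) obtained such programs for a restricted variant of NEURAL-LP (Yang et al., 2017). Wang et al. (2024) obtained them for all DRUM models (Sadeghian et al., 2019). Related correspondences are known for monotonic graph neural networks (Tena Cucala et al., 2023; Morris et al., 2025).

How far the guarantees for DRUM reach depends on which other models it can express, and at what size. Wang et al. (2024, Section 3) leave this unresolved for NEURAL-LP. The difficulty can be seen in two rules:

$$\text{diagnose}(x,y)\leftarrow \text{contact}(x,z)\wedge\text{diagnose}(z,y),$$
$$\text{diagnose}(x,y)\leftarrow \text{contact}(x,z_1)\wedge\text{livesAt}(z_1,z_2)\wedge\text{hasResident}(z_2,z_3)\wedge\text{diagnose}(z_3,y).$$

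One skip connection makes the two middle atoms optional together. Identity padding makes each optional separately, which creates unwanted rules. A second sub-model solves the problem. With many optional blocks, however, one would hope to save sub-models by adding depth, adjusting the threshold, or cancelling unwanted rules with negative weights. We prove that, in the worst case, these devices cannot save a single sub-model.

The closest earlier results are due to Sadeghian et al. (2019). They show that $r$ weighted rules can be represented at rank $r$, from which the mere existence of a simulation follows readily. They also identify a limitation of rank one, for rules whose length equals the depth and which therefore involve no padding. We know of no earlier lower bound on the rank needed to simulate NEURAL-LP.

Algebraically, NEURAL-LP is a non-commutative branching program (Nisan, 1991), and DRUM is a sum of products of affine forms. Padding supplies the constant terms of these forms, so lower bounds for homogeneous circuits (Nisan & Wigderson, 1997; Tavenas et al., 2022) do not apply. The superpolynomial bounds of Limaye et al. (2021) allow constant terms, but concern total size. We bound the number of products however long they are, by an argument that is stable under limits. In contrast, every homogeneous polynomial in commuting variables over $\mathbb C$ is a limit of sums of just two such products (Kumar, 2020).

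In Section 2, we describe both models by polynomials. In Section 3, we construct the simulation, which carries the faithful extraction of Wang et al. (2024) over to NEURAL-LP. In Section 4, we prove it optimal in the number of skip connections. We also show that, with $O(m)$ predicates, datasets with $O(m)$ constants force rank $2^m$ unless the depth exceeds $2^m$. In Section 5, we allow DRUM negative weights and treat generic NEURAL-LP models. Proofs are in Appendix A.

## 2 BACKGROUND

**Words and Scores.** A *dataset* is a finite set of facts over binary predicates $R_1,\dots,R_\delta$. Each $R_k$ has a *forward* letter $x_k$ and an *inverse* letter $\bar x_k$. A fact $R_k(c,c')$ permits a step from $c$ to $c'$ labelled $x_k$, and a step from $c'$ to $c$ labelled $\bar x_k$. A word is *forward* if it has no inverse letters, and *mixed* if it has letters of both kinds.

Let $P$ be a real polynomial in these non-commuting letters. We write $P[w]$ for the coefficient of the word $w$, and call the words with $P[w]\ne0$ the *support* of $P$. For constants $s,t$ in a dataset $\mathcal D$, the *score* of $P$ at $(s,t)$ is

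$$\sum_w P[w]\cdot\#\{\text{walks from } s \text{ to } t \text{ in }\mathcal D\text{ labelled } w\}.$$

A model has a threshold and one polynomial for each head predicate $R_h$. It predicts $R_h(s,t)$ when the corresponding score strictly exceeds the threshold. This is the counting description in Lemma 1 of Wang et al. (2024). Two models are *equivalent* if they predict the same facts on every dataset. Our simulations treat each head separately and our lower bounds use only one, so we omit $h$.

**The DRUM Model.** A DRUM model of *rank* $N$ and *depth* $K$ has a threshold $\gamma\in\mathbb R$ and a polynomial

$$Q=\sum_{i=1}^N\prod_{j=1}^K(c_{ij}+\lambda_{ij}).\tag{1}$$

Here $\lambda_{ij}$ is a linear form in the $2\delta$ letters, and $c_{ij}$ is the weight of the identity predicate. All weights lie in $[0,1]$. The $N$ products are the *sub-models*. A *signed* DRUM model may have arbitrary real weights.

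**The NEURAL-LP Model.** A NEURAL-LP model of depth $L\ge1$ has a threshold $\beta$, linear forms $A_1,\dots,A_L$ in the forward letters, and connection weights $b_{ij}$ for $0\le i<j\le L+1$. All weights lie in $[0,1]$. Layer $0$ is the input and layer $L+1$ is the output. Unfolding the recurrence of Yang et al. (2017) gives a sum over routes through the layers:

$$P=\sum_{0=t_0<t_1<\dots<t_{\ell+1}=L+1}\Big(\prod_{r=0}^{\ell}b_{t_rt_{r+1}}\Big)A_{t_1}\cdots A_{t_\ell}.\tag{2}$$

A *skip connection* is a pair $(i,j)$ with $j\ge i+2$ and $b_{ij}>0$. The model is *normalised* if the coefficients of each $A_j$ sum to one and $\sum_{i<j}b_{ij}=1$ for each $j\ge1$.

**Optional Blocks.** Let $u_1,v_1,\dots,u_m,v_m$ be non-empty forward words, and let $u_{m+1}$ be a possibly empty one. The polynomial

$$P=2^{-m}\,u_1(1+v_1)\cdots u_m(1+v_m)\,u_{m+1}\tag{3}$$

belongs to a normalised NEURAL-LP model with $m$ skip connections. To obtain it, take one layer for each position of $u_1v_1\cdots u_mv_mu_{m+1}$, connect consecutive layers, and add a connection over each $v_j$. The two connections entering the layer after $v_j$ have weight $1/2$, and the others have weight one.

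## 3 SIMULATING NEURAL-LP BY DRUM

Each route in (2) can be given its own sub-model. Padding can do better, since a single optional layer between two used layers fits into one affine factor. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 1.** *Every NEURAL-LP model of depth $L$ with at most $m$ skip connections per head has the same scores as a DRUM model of depth $L$ and rank at most $\min(2^m,F_{L+1})$.*

With the same threshold, the two models are equivalent. Algorithm 1 of Wang et al. (2024) can therefore be used to extract faithful programs from NEURAL-LP models. In the opposite direction, the cost is polynomial.

**Proposition 1.** *Every DRUM model of rank $N$ and depth $K$ that uses no inverse letters is equivalent to a NEURAL-LP model of depth $NK$.*

Apart from inverse atoms, the two architectures thus express the same transformations. They differ in the size required to do so.

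## 4 LOWER BOUNDS ON THE RANK

Equivalent models need not have the same polynomial. A DRUM model could also use inverse atoms to traverse the data repeatedly. The following lemma determines enough of its coefficients from its predictions alone.

**Lemma 1.** *Let a NEURAL-LP model have threshold $\beta\ge0$ and a polynomial $P$ whose support contains a word of length at least two. Let an equivalent signed DRUM model have polynomial $Q$ and threshold $\gamma$. Then $\gamma\ge0$, and $Q[w]=0$ for each mixed word $w$. Furthermore, for each forward word $w$ of length at least two:*

1. *$Q[w]>0$ if $P[w]>0$, and $Q[w]=0$ otherwise;*
2. *if $0<P[w]\le\beta$, then $\gamma>0$ and $\big|\tfrac\beta\gamma Q[w]-P[w]\big|\le P[w]\big/\lfloor\beta/P[w]\rfloor$.*

### 4.1 EQUIVALENCE ON ALL DATASETS

Without negative weights, an unwanted word produced by one sub-model cannot be removed by another. This permits a covering argument of the kind familiar from monotone arithmetic complexity (Jerrum & Snir, 1982).

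**Theorem 2.** *The following hold for every NEURAL-LP threshold $\beta\ge0$, against DRUM models of any depth and threshold.*

1. *For $m\ge1$ and $\delta\ge2$, some NEURAL-LP model of depth $3m+2$ with $m$ skip connections has no equivalent DRUM model of rank below $2^m$.*
2. *For $\delta\ge L\ge3$, some NEURAL-LP model of depth $L$ has no equivalent DRUM model of rank below $2^{\lfloor(L-3)/2\rfloor}$.*

The worst-case rank is therefore exactly $2^m$ in terms of skip connections. In terms of depth it is $2^{\Theta(L)}$.

### 4.2 AGREEMENT ON SMALL DATASETS

Lemma 1 uses arbitrarily large datasets to detect unwanted rules of tiny weight. Tolerating such rules does not remove the exponential cost.

**Theorem 3.** *For $m\ge2$ and $\delta\ge9m$, there is a normalised NEURAL-LP model of depth $9m$ with $m$ skip connections and the following property. Every DRUM model of depth at most $2^m$ that agrees with it on all datasets with at most $25m$ constants has rank at least $2^m$.*

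The model in the proof has threshold $2^{-m-1}$, and its scores are multiples of $2^{-m}$. Only finitely many datasets matter up to renaming, so sufficiently small changes to its weights preserve all relevant predictions. The rank bound thus also holds for nearby models with strictly positive weights, as produced by a softmax.

## 5 LOWER BOUNDS WITH NEGATIVE WEIGHTS

Cancellation can reduce the rank exponentially. Let $u$ be a word of three letters, let $y_1,\dots,y_n$ be further distinct forward letters, and consider

$$\tfrac12\,u\prod_{j=1}^n(1+y_j)+\tfrac12\,u\prod_{j=1}^n(1-y_j).$$

This signed model has rank two. Its support consists of $u$ followed by any even-length subsequence of $y_1\cdots y_n$. NEURAL-LP computes it at depth $2n+3$, using two layers per letter to record parity. Take any $\beta\ge0$ and an equivalent model with non-negative weights, and discard the inverse letters. By Lemma 1, a sub-model that produces a support word has no factor containing both a constant and a letter, and its factors use disjoint sets of letters. It therefore produces at most $3^{n/3}$ words, so the rank is at least $2^{n-1}/3^{n/3}$.

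Signed models hence require a different argument.

### 5.1 A MEASURE THAT IS INDEPENDENT OF DEPTH

For $n\le\delta$, let $\Lambda$ be the real exterior algebra on $e_1,\dots,e_n$, so that $e_ie_j=-e_je_i$. It has a basis of monomials $e_X$ for $X\subseteq[n]=\{1,\dots,n\}$. Given a polynomial $Q$, substitute $e_k$ for $x_k$ when $k\le n$, substitute zero for all other letters, and keep the terms of even degree. Call the result $\pi(Q)$.

For elements $f_1,\dots,f_K\in\Lambda$ of degree one, we have

$$\prod_{j=1}^K(1+f_j)=\Big(1+\sum_jf_j\Big)\exp\Big(\sum_{i<j}f_if_j\Big).\tag{4}$$

This is a form of the Pfaffian formula for sums of minors (Okada, 1989; Stembridge, 1990). It shows that $\pi$ sends a sub-model with non-zero identity weights to a multiple of the exponential of a single quadratic element, whatever its depth. Such exponentials are also known as fermionic Gaussian states, and their sums are studied in quantum computation (Cudby & Strelchuk, 2023).

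We measure these elements by an exterior version of the shifted partial derivatives of Kayal (2012). Let $\partial_i$ be the antiderivation with $\partial_ie_i=1$ and $\partial_ie_j=0$ for $j\ne i$. For disjoint $I,J\subseteq[n]$, the operator $D_{I,J}$ applies $\partial_j$ for all $j\in J$ in a fixed order, and then multiplies by $e_I$ on the left. Define

$$\mu_k(\psi)=\dim\operatorname{span}\{D_{I,J}\psi:|I|+|J|\le k\},\qquad V_k=\sum_{j\le k}\binom nj .$$

**Lemma 2.** *If $Q$ is the polynomial of a signed DRUM model of rank $N$ and any depth, then $\mu_k(\pi(Q))\le N\,V_k$ for all $k\ge0$.*

### 5.2 THE EXACT BOUND

Let $m\ge1$, let $d\ge4$ be even, and let $n=m(d+2)$. Define $P_{m,d}$ by (3) with $|u_j|=2$ and $|v_j|=d$ for $j\le m$, with $u_{m+1}$ empty, and with $u_1v_1\cdots u_mv_m=x_1\cdots x_n$.

Let $B_j$ be the set of indices in $v_j$. For $S\subseteq[m]$, let $X_S$ be the set of indices in the word that retains exactly the blocks in $S$. Call $T\subseteq[n]$ *good* if $0<|T\cap B_j|<d/2$ for every $j$, and let $G_k$ count the good sets of size at most $k$.

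The sets $X_S$ form a repetition code. A good set meets every block, so an operator acting on it can select one codeword. It also changes so few positions that the selected codeword can be recovered.

**Lemma 3.** *If $\psi=c+\sum_{S\subseteq[m]}c_Se_{X_S}$ with $c\in\mathbb R$ and all $c_S\ne0$, then $\mu_k(\psi)\ge2^mG_k$ for all $k\ge0$.*

Comparing the two lemmas gives our main result.

**Theorem 4.** *Let $\delta\ge m(d+2)$. Consider the NEURAL-LP model with polynomial $P_{m,d}$ and any threshold $\beta\ge0$, which has depth $m(d+2)$ and $m$ skip connections. Every equivalent signed DRUM model, of any depth and threshold, has rank*

$$N\ge2^m\big(1-2(4/5)^d\big)^m .$$

*For $d=8m$, it has rank at least $2^m$.*

### 5.3 GENERIC MODELS

Since $\mu_k$ is a matrix rank, one hard choice of weights shows that almost all choices are hard. Below, "almost all" refers to Lebesgue measure, either on all weights or on the normalised ones.

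**Theorem 5.** *Let $\delta\ge L\ge10$. For almost all weights of a NEURAL-LP model of depth $L$, there is a number $\beta_0$ with the following property. For every threshold $\beta\ge\beta_0$, every equivalent signed DRUM model, of any depth and threshold, has rank at least $(3/2)^{\lfloor L/10\rfloor}-1$.*

In particular, this rank is needed to reproduce the scores of almost any such model.

## 6 LIMITATIONS AND FUTURE WORK

Our bounds are exact in the number of skip connections. In terms of depth alone, the base of the exponential for non-negative weights lies between $\sqrt2$ and $(1+\sqrt5)/2$, and we do not know its value. The results for signed models need a growing signature and equivalence on all datasets. It would be interesting to know whether either assumption can be removed. We give no explicit value for $\beta_0$. Finally, at the depths two and three used by Wang et al. (2024), Theorem 1 requires rank at most three. At these depths their rank-three architecture can represent every NEURAL-LP model, although our results do not say whether training finds that representation.

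## A PROOFS

### Theorem 1

*Proof.* A route of non-zero weight in (2) is determined by the skip connections it uses, so there are at most $2^m$ such routes. Pad the product for each route to $L$ factors with the constant one, and absorb the route's weight into the first factor. This gives the form (1) with weights in $[0,1]$.

For the second bound, put $P_L=b_{L,L+1}$ and $P_i=b_{i,L+1}+\sum_{j=i+1}^Lb_{ij}A_jP_j$, so that $P=P_0$. For $i<L$, expanding $P_{i+1}$ once gives

$$P_i=E_{i,L+1}+\sum_{j=i+2}^LE_{ij}A_jP_j,\qquad E_{ij}=b_{ij}+b_{i,i+1}b_{i+1,j}A_{i+1}.$$

Each $E_{ij}$ is affine with coefficients in $[0,1]$. We absorb the scalar $P_L$ into the factor before it. By induction, for $k\ge1$ the polynomial $P_{L-k}$ is a sum of $r_k$ products of at most $k$ factors, where $r_0=1$ and $r_k=1+\sum_{j=0}^{k-2}r_j$. The solution is $r_k=F_{k+1}$. Take $k=L$ and pad as before. $\square$

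### Proposition 1

*Proof.* Use one layer for each pair $(i,j)$ in (1), in lexicographic order, with linear form $\lambda_{ij}$. The connections and their weights are:

- from the input to $(i,j)$: $\frac1N\prod_{r<j}c_{ir}$;
- from $(i,j)$ to $(i,j')$ for $j<j'$: $\prod_{j<r<j'}c_{ir}$;
- from $(i,j)$ to the output: $\prod_{r>j}c_{ir}$;
- from the input to the output: $\frac1N\sum_i\prod_rc_{ir}$.

All other weights are zero. Expression (2) is then the expansion of $Q/N$, and we take $\beta=\gamma/N$. $\square$

### Lemma 1

*Proof.* All scores are taken at a fixed pair $(s,t)$ with $s\ne t$, and a dataset is *accepted* if the fact at this pair is predicted. On $\{R_1(s,s),R_1(t,t)\}$ both scores are zero. As $\beta\ge0$, this dataset is rejected, so $\gamma\ge0$.

A *bundle* is a non-empty union of internally disjoint directed paths from $s$ to $t$, each of length at least two. If $n_w$ of its paths are labelled $w$, its $P$-score is $\sum_wn_wP[w]$. By the assumption on $P$, some bundle $\mathcal B$ is accepted.

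**(Mixed Words)** Suppose that $w$ is a longest mixed word with $Q[w]\ne0$, and let $\ell\ge2$ be its length. Form a dataset $\mathcal G_r$ with levels $Z_0=\{s\}$, $Z_\ell=\{t\}$, and inner levels $Z_1,\dots,Z_{\ell-1}$ of $r$ fresh constants each. Join every constant of $Z_{i-1}$ to every constant of $Z_i$ by the fact that permits a step labelled with the $i$-th letter of $w$. Let $\mathcal D_r=\mathcal G_r$ if $Q[w]>0$, and $\mathcal D_r=\mathcal G_r\cup\mathcal B$ otherwise.

Every walk from $s$ to $t$ that visits an inner level has a mixed label. To see this, consider one excursion from $\{s,t\}$ into the inner levels. If it returns to the same endpoint, its first and last steps cross the same pair of levels in opposite directions. If it reaches the other endpoint, it reads all letters of $w$ or the inverses of all of them. Either way it uses both kinds of letter.

Consequently, words that are not mixed contribute an amount independent of $r$ to either score. In particular, the NEURAL-LP model rejects every $\mathcal D_r$ if $Q[w]>0$, and accepts every $\mathcal D_r$ if $Q[w]<0$.

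Mixed words in the support of $Q$ have length at most $\ell$. Among walks of length at most $\ell$, only $O(r^{\ell-2})$ have fewer than $\ell-1$ intermediate positions in the inner levels. The others pass through $Z_1,\dots,Z_{\ell-1}$ in order. There are $r^{\ell-1}$ of these, all labelled $w$. The $Q$-score is thus $Q[w]r^{\ell-1}+O(r^{\ell-2})$, which contradicts equivalence for large $r$.

**(Forward Words)** A bundle has no walk from $s$ to $t$ using only inverse letters. Hence, for every bundle,

$$\sum_wn_wP[w]>\beta\iff\sum_wn_wQ[w]>\gamma .$$

If $P[w]>0$, sufficiently many copies of $w$ are accepted, so $Q[w]>0$. If $P[w]=0$, any number of copies is rejected, so $Q[w]\le0$. Adding any number of copies to $\mathcal B$ preserves acceptance, so $Q[w]\ge0$. This proves item 1.

For item 2, let $q=\lfloor\beta/P[w]\rfloor\ge1$. Then $q$ copies of $w$ are rejected and $q+1$ are accepted. Thus $\gamma\ge qQ[w]>0$, and both $P[w]$ and $\frac\beta\gamma Q[w]$ lie in $(\beta/(q+1),\beta/q]$. This interval has length $\beta/(q(q+1))<P[w]/q$. $\square$

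### Theorem 2

*Proof.* **(Auxiliary Claim)** Suppose that the support of $P$ is non-empty, that its words have length at least three, and that no two differ by one insertion, deletion or substitution. We claim that the rank of an equivalent DRUM model is at least the size of the support.

Set all inverse letters in $Q$ to zero. By Lemma 1, the resulting polynomial has the same support as $P$ among words of length at least two. Consider a sub-model that produces a support word $w$, and choose a non-zero term from each factor so that their product is a multiple of $w$. If some factor had a second non-zero term, choosing it instead would produce a word of length at least two that is one edit away from $w$. This word cannot cancel, a contradiction. The sub-model therefore produces only $w$, which proves the claim.

**(Item 1)** Write $x=x_1$ and $y=x_2$, and take $P=2^{-m}x^2\big(x(1+y^2)\big)^m$. This has the form (3) and depth $3m+2$. Each of its $2^m$ words has exactly $m+2$ occurrences of $x$ and an even number of occurrences of $y$. One edit violates one of these conditions, so the claim applies.

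**(Item 2)** Let $r=\lfloor(L-3)/2\rfloor$ and take $P=x_1x_2x_3\prod_{j=1}^r(1+y_jz_j)$, where all letters are distinct forward letters. Use one layer per letter, and one unused layer if $L$ is even. With weight one, connect the input through $x_1,x_2,x_3$, connect each $y_j$ to $z_j$, and connect $x_3$ and each $z_j$ to every later $y_i$ and to the output. The $2^r$ words all have odd length. Two distinct words of equal length have letter sets whose symmetric difference has size at least four. No two are one edit apart, so the claim applies. $\square$

### Theorem 3

*Proof.* Use (3) with all letters distinct, $v_j=y_jz_j$, $|u_1|=3m+1$, $|u_j|=1$ for $2\le j\le m$, and $|u_{m+1}|=3m$. The depth is $L=9m$. Set $\beta=2^{-m-1}$. Suppose that a DRUM model with $N<2^m$ and $K\le2^m$ agrees with this model on the stated datasets. The two-constant dataset from the proof of Lemma 1 gives $\gamma\ge0$.

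For $S\subseteq[m]$, let $\mathcal C_S$ be the directed path spelling the word that retains the blocks in $S$. The fact at its endpoints is predicted, so some sub-model scores more than $\gamma/N$ there. Two sets $S\ne S'$ share such a sub-model, and we may choose $j\in S\setminus S'$. Let $s,t$ be the endpoints of $\mathcal C_S$, and $s',t'$ those of a disjoint copy of $\mathcal C_{S'}$. Let $c$ be the constant of $\mathcal C_S$ between $y_j$ and $z_j$.

**(Cutting)** On a dataset, the factors of the shared sub-model become non-negative matrices $W_1,\dots,W_K$. Its score is a weighted sum of $K$-step walks, in which a step may stay in place. Every walk of positive weight from $s$ to $t$ in $\mathcal C_S$ visits $c$. Hence, for some $p\in[K]$, the numbers

$$f=(W_1\cdots W_p)(s,c),\qquad g=(W_{p+1}\cdots W_K)(c,t)$$

satisfy $fg>\gamma/(NK)$. Split the product on $\mathcal C_{S'}$ at the same $p$. This path has at most $L+1$ constants, so for one of them, $c'$, the corresponding numbers satisfy $f'g'>\gamma/(N(L+1))$.

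**(Gluing)** Identify $c$ with $c'$. On $\mathcal C_S$, replace each of the $3m$ constants after $s$ and the $3m$ constants before $t$ by two copies, replicating each fact between all copies of its arguments. The constant $c$ lies strictly between these two stretches. The resulting dataset has at most $2L+1+6m\le25m$ constants.

A walk from $s$ to $c$ in $\mathcal C_S$ visits the whole first stretch. It therefore lifts to at least $2^{3m}$ walks of the same weight, and distinct walks have distinct lifts. The same holds for walks from $c$ to $t$. The DRUM scores at $(s,t')$ and $(s',t)$ are thus at least $2^{3m}fg'$ and $2^{3m}f'g$. Their product is strictly greater than

$$\frac{64^m\gamma^2}{N^2K(L+1)}\ge\gamma^2,$$

because $N^2\le4^m$, $K\le2^m$ and $9m+1\le8^m$. So DRUM predicts one of the two facts.

However, every forward walk from $s$ to $t'$ reads $y_j$ without $z_j$, and every forward walk from $s'$ to $t$ reads $z_j$ without $y_j$. Both NEURAL-LP scores are zero, a contradiction. $\square$

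### Lemma 2

*Proof.* For $\sigma,f\in\Lambda$ of degree one, we have $\sigma\sigma f=f\sigma f=(\sigma f)^2=0$. Therefore

$$(1+\sigma)(1+f)=(1+\sigma+f)(1+\sigma f)=(1+\sigma+f)\exp(\sigma f).$$

Elements of degree two commute with all of $\Lambda$, so (4) follows by induction on $K$. Taking even parts shows that $\pi$ maps a sub-model with non-zero identity weights to $c\exp(\omega)$, where $c\in\mathbb R$ and $\omega$ is homogeneous of degree two.

Let $\Lambda^{\le j}$ be the span of the monomials of degree at most $j$. For homogeneous $g$, the product rule gives

$$\partial_i\big(g\exp(\omega)\big)=\big(\partial_ig+(-1)^{\deg g}g\,\partial_i\omega\big)\exp(\omega).$$

Here $\partial_i\omega$ has degree one. Thus both $\partial_i$ and multiplication by $e_i$ map $\Lambda^{\le j}\exp(\omega)$ into $\Lambda^{\le j+1}\exp(\omega)$. It follows that $\mu_k(c\exp(\omega))\le\dim\Lambda^{\le k}=V_k$.

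The number $\mu_k(\psi)$ is the rank of a matrix whose entries are linear in $\psi$. It is therefore subadditive, and the set of $\psi$ with $\mu_k(\psi)\le V_k$ is closed. Every sub-model is a limit of sub-models with non-zero identity weights, so the bound $V_k$ holds for all of them. Summing over the $N$ sub-models completes the proof. $\square$

### Lemma 3

*Proof.* Fix $S\subseteq[m]$ and a good set $T$ with $|T|\le k$. Put $I=T\setminus X_S$ and $J=T\cap X_S$. The element $D_{I,J}e_X$ equals $\pm e_{X\triangle T}$ if $X\cap T=J$, and is zero otherwise. Since $T$ meets every block, $X_{S'}\cap T=J$ holds only for $S'=S$. Hence

$$D_{I,J}\psi=\pm c_S\,e_{X_S\triangle T}+D_{I,J}c .$$

The last term vanishes unless $J=\emptyset$. In that case it is $ce_T$, whose degree is smaller than $|X_S\triangle T|=|X_S|+|T|$. So $e_{X_S\triangle T}$ is always the unique monomial of highest degree.

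The set $X_S\triangle T$ contains more than half of $B_j$ exactly when $j\in S$. It thus determines $S$, and then $T$. We have found $2^mG_k$ elements with pairwise distinct leading monomials, and these are linearly independent. $\square$

### Theorem 4

*Proof.* All words of $P_{m,d}$ have even length at least two. By Lemma 1, $\pi(Q)$ has the form required by Lemma 3, with an unconstrained constant term. Lemmas 2 and 3 give $NV_k\ge2^mG_k$ for all $k\ge0$.

**(Averaging)** Fix $0<p<1/2$ and put $z=p/(1-p)<1$. Multiply the $k$-th inequality by $(1-z)z^k$ and sum over $k\ge0$. Each set $T$ receives total weight $z^{|T|}$, so

$$N(1+z)^n\ge2^m\sum_{T\text{ good}}z^{|T|}.$$

Divide by $(1+z)^n$. The sum becomes the probability that $T$ is good when each index is included independently with probability $p$. As the blocks are disjoint,

$$N\ge\big(2\Pr[0<Y<d/2]\big)^m,\qquad Y\sim\operatorname{Binomial}(d,p).\tag{5}$$

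**(Estimates)** Take $p=1/5$. Then $\Pr[Y=0]=(4/5)^d$, and Markov's inequality gives

$$\Pr[Y\ge d/2]\le 4^{-d/2}\,\mathbb E[4^Y]=(4/5)^d.$$

This proves the first bound. If $d=8m$, then $(4/5)^d<4^{-m}$. Bernoulli's inequality now yields $N>2^m-2m\,2^{-m}\ge2^m-1$. Since $N$ is an integer, $N\ge2^m$. $\square$

### Theorem 5

*Proof.* Let $m=\lfloor L/10\rfloor$, $d=8$ and $n=10m$. For weights $\theta$, let $P_\theta$ be the polynomial (2), and let $\psi_\theta$ be $\pi(P_\theta)$ without its constant term. Some normalised $\theta^*$ gives $P_{\theta^*}=P_{m,8}$, with $L-n$ layers unused. By Lemma 3, the element $\psi=\psi_{\theta^*}$ satisfies

$$\mu_k(\psi)\ge2^mG_k\quad\text{for all }k\ge0.\tag{6}$$

The conditions for $k>n$ repeat the one for $k=n$. Hence finitely many non-zero minors certify (6) at $\theta^*$. Their product is a polynomial in $\theta$ that does not vanish at $\theta^*$. Both weight spaces are convex and contain $\theta^*$, so this polynomial is non-zero almost everywhere on each. Fix a strictly positive $\theta$ at which it is non-zero. Then (6) holds on a neighbourhood $U$ of $\psi_\theta$.

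Let $\beta$ exceed all coefficients of $P_\theta$, and let $Q,\gamma$ belong to an equivalent signed DRUM model of rank $N$. By Lemma 1, $\gamma>0$. Let $\psi$ be $\frac\beta\gamma\pi(Q)$ without its constant term. On forward words of length at least two, Lemma 1 shows that $\frac\beta\gamma Q$ vanishes outside the finite support of $P_\theta$. On that support it differs from $P_\theta$ by amounts that tend to zero as $\beta\to\infty$, uniformly in $Q$ and $\gamma$. So there is a $\beta_0$, depending only on $\theta$, such that $\psi\in U$ whenever $\beta\ge\beta_0$.

Removing the constant term requires at most one more signed sub-model. Lemma 2 and (6) therefore give $(N+1)V_k\ge2^mG_k$ for all $k$. The averaging step then yields (5) with $N+1$ in place of $N$. For $d=8$ and $p=1/4$,

$$\Pr[0<Y<4]=\frac{8\cdot3^7+28\cdot3^6+56\cdot3^5}{4^8}=\frac{51516}{65536}>\frac34 .$$

Thus $N+1\ge(3/2)^m$. $\square$
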